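# SPIRE: Reducing Spectral Risks with Few Inflections to Pairwise Risks and Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral risk weights each of $n$ losses by its rank in the whole sample, so it is not a finite sum of per-sample terms and its mini-batch subgradients are biased. We show that this global coupling can be replaced by couplings between pairs of samples. The bounds below hold for spectra whose increments split into a bounded number of monotone runs. This includes CVaR, ESRM, Extremile and the Gini spectrum, for all parameter values.

For arbitrary convex losses bounded by $B$ on a compact domain, our algorithm SPIRE reaches accuracy $\epsilon$ in $O(\log^3 n\cdot\log(nB/\epsilon))$ rounds. Each round solves, to a small duality gap, a convex finite sum with $\widetilde O(1)$ extra scalar variables and $\widetilde O(n)$ terms, each involving at most two samples.

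For linear models with a common convex link, such as least squares or logistic regression, and a separable regularizer on a box, the problem reduces further to polylogarithmically many linear programs. These have essentially the shape and sparsity of the $n\times d$ data matrix. This gives a randomized algorithm using $\widetilde O(nd+d^{2.5})$ arithmetic operations, with polylogarithmic dependence on $1/\epsilon$. Cutting-plane methods use $\widetilde O(nd^2+d^3)$.

## 1 Introduction

Fast algorithms for the empirical risk $\frac1n\sum_i\ell_i(w)$, with $w\in\mathbb R^d$, exploit the fact that each term depends on one sample. Risk-averse learning often uses instead the spectral risk

$$R_\sigma(w)=\sum_{i=1}^n\sigma_i\,\ell_{[i]}(w).$$

Here $\ell_{[1]}\le\dots\le\ell_{[n]}$ are the sorted losses, and the spectrum satisfies $0\le\sigma_1\le\dots\le\sigma_n$ and $\sum_i\sigma_i=1$. The weight of a sample now depends on all other samples.

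Write $c_i=\sigma_{i+1}-\sigma_i$. We say that $\sigma$ has **$m$ runs** if $c_1,\dots,c_{n-1}$ can be cut into at most $m$ consecutive monotone pieces. Informally, the spectrum switches between convex and concave fewer than $m$ times. Table 1 lists common examples.

*Table 1: Common spectra and their numbers of runs.*

| Spectral risk | $\sigma_i$ | Runs |
|---|---|---|
| $\alpha$-CVaR | $1/(\alpha n)$ on the top $\lfloor\alpha n\rfloor$ ranks, remainder on the next | 2 |
| ESRM, $\kappa>0$ | proportional to $e^{\kappa i/n}$ | 1 |
| Extremile, $\kappa\ge1$ | $(i/n)^\kappa-((i-1)/n)^\kappa$ | 1 |
| Gini (Wilcoxon scores) | $(2i-1)/n^2$ | 1 |

Ge and Jiang [11] minimize $R_\sigma$ by alternating a stabilized update of the sample weights with weighted empirical risk minimization. For smooth Lipschitz losses and a strongly convex regularizer, their method SOREL reaches expected squared distance $\epsilon$ from the minimizer in $O(1/\sqrt\epsilon)$ rounds. This suggests a general question: how much harder than a finite sum is a spectral risk?

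Exact reformulations do not settle this question. For a strictly increasing spectrum, the known ones add at least order $n$ variables or order $n^2$ terms. They therefore destroy the $n\times d$ shape on which fast regression solvers rely.

**Our Contributions.** We introduce **S**pectral risk minimization by **P**airwise **I**terative **RE**finement (SPIRE). For spectra with $m=O(1)$ runs, we prove the following.

i) Up to a negligible error, the spectrum is a constant plus logarithmically many simple pieces. Around *every* feasible weight vector, each piece has a sparse pairwise lower model that recovers an $\Omega(1/\log^3n)$ fraction of the gap between the weighted loss and the risk (Theorem 1).

ii) For bounded convex losses on a compact domain, $O(\log^3n\cdot\log(nB/\epsilon))$ primal-dual solutions of pairwise problems give an $\epsilon$-minimizer (Theorem 2 and Corollary 1). No smoothness or strong convexity is needed.

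iii) For linear models with a common convex link and a separable regularizer on a box, the problem reduces to $\widetilde O(1)$ linear programs in the same $d$ variables (Theorem 3). The resulting $\widetilde O(nd+d^{2.5})$ operation count is nearly linear in the size of dense data once $n\ge d^{1.5}$ (Corollary 2).

Appendix B shows that sparse pairwise models with few extra variables do not exist for all spectra. It also shows that $\ell_1$ regression is a special case of the problem for every strictly increasing spectrum.

## 2 Related work

**Existing Optimization Methods.** Mini-batch methods optimize a biased surrogate of the spectral risk [16, 19]. LSVRG, Prospect and Drago [21, 22, 23] converge linearly after a strongly concave penalty is placed on the weights, and their worst-case guarantees degrade as the penalty vanishes. SOREL [11] handles the unpenalized problem at a polynomial rate. ADMM and semismooth Newton methods appear in [27, 28]. With linear losses, the problem includes Jaeckel's rank regression [14].

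To our knowledge, for strictly increasing spectra and dense data with $n\gg d$, the best published worst-case bound with polylogarithmic dependence on $1/\epsilon$ comes from general cutting-plane methods [15, 18]. They evaluate $\widetilde O(d)$ full subgradients, for a total cost of $\widetilde O(nd^2+d^3)$.

**Reformulations and Fast Regression.** One threshold variable turns CVaR into a finite sum [25]. A general spectrum has formulations of size $O(n^2)$ [24] and, through sorting networks, of size $O(n\log n)$ with that many extra variables [12]. Tall linear programs and $\ell_1$ regression can be solved in time $\widetilde O(nd+d^{2.5})$ [5], and [17] treats sparse data. Finite sums of constant-dimensional blocks with given self-concordant barriers can be solved in time $\widetilde O(nd+d^6\sqrt n)$ [20].

**Sources of the Techniques.** The outer loop follows Axiotis, Karczmarz, Mukherjee, Sankowski and Vladu [4]. They optimize over a submodular base polytope by repeatedly approximating it around the current point by the polytope of a graph. Their graph, taken from [9], has order $n^2$ arcs and loses a factor of order $n^2$ on a ground set of size $n$. Our main new ingredient is a graph with $\widetilde O(n)$ arcs, few auxiliary nodes and polylogarithmic loss. The sparse gadgets of [26] approximate a cardinality-based function itself, whereas we must approximate its residual at an arbitrary point.

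Ailon, Begleiter and Ezra [2] approximate ranking distances by sampling pairs at dyadic rank distances. Lemma 3 is a bounded-degree form of their idea, proved with an expansion argument in the style of [3]. Our treatment of nonlinear links is in the spirit of iterative refinement [1] and of reductions from separable convex programs to linear programs [13].

## 3 Algorithm

Let $n\ge2$. We consider

$$\min_w\;F(w):=R_\sigma(w)+g(w),\tag{1}$$

and write $F^\star$ for the optimal value.

**Assumption 1.** The function $g$ is proper, closed and convex, with compact domain $\mathcal W$. Each $\ell_i$ is convex and continuous on $\mathcal W$, and $|\ell_i|\le B$ there.

This covers the setting of [11]. If the losses are $G$-Lipschitz and $g$ is $\mu$-strongly convex, the solution lies within $G/\mu$ of the minimizer of $g$ and has $g\le\min g+G^2/\mu$. One can therefore restrict $g$ to this compact sublevel set.

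For nondecreasing $\rho\in\mathbb R^n$, let $\Pi_\rho$ be the convex hull of the permutations of $\rho$. Set

$$h_\rho(z)=\sum_i\rho_iz_{[i]}=\max_{\lambda\in\Pi_\rho}\langle\lambda,z\rangle .$$

Thus $R_\sigma(w)=h_\sigma(\ell(w))$. We also write $L(w,\lambda)=\langle\lambda,\ell(w)\rangle+g(w)$ and $\Phi(\lambda)=\min_wL(w,\lambda)$. For $\lambda\in\Pi_\sigma$ we have $\Phi(\lambda)\le F^\star$.

### 3.1 Challenges of Reducing Spectral Risks to Finite Sums

**Single Samples Give Only Affine Models.** Reweighting replaces $h_\sigma$ by a linear lower bound, and no separable convex lower bound can do better. Indeed, if $\sum_i\psi_i(z_i)\le h_\sigma(z)$ for all $z$, then $\sum_i\psi_i(s)\le s$ for all real $s$. This forces every convex $\psi_i$ to be affine. Raising the weight of one sample requires lowering that of another, so we turn to pairs.

**Pairwise Models.** Let $t\in\mathbb R^\tau$ be auxiliary *thresholds*, and write $\zeta=(z,t)$. A *pairwise model* is a function

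$$\hat h(z,t)=\langle\nu,z\rangle+\sum_{e=(i,j)}u_e(\zeta_i-\zeta_j)_+,\qquad u_e\ge0,\tag{2}$$

satisfying the two conditions below. We call $e=(i,j)$ an *arc* and $j$ its *donor*.

1. For each sample $j$, the coefficient $\nu_j$ is at least the total weight of the arcs with donor $j$.
2. Thresholds occur only in *hubs*. A hub has two thresholds of its own and three *stages* of arcs:
$$\sum_i\alpha_i(z_i-t_1)_++\gamma(t_1-t_2)_++\sum_j\beta_j(t_2-z_j)_+ .\tag{3}$$

The associated *pairwise problem* is

$$\min_{w\in\mathcal W,\;t\in[-B,B]^\tau}\;\hat h(\ell(w),t)+g(w).\tag{4}$$

Since $(\zeta_i-\zeta_j)_+=\max(\zeta_i,\zeta_j)-\zeta_j$, condition 1 makes $\hat h(\ell(w),t)$ a nonnegative combination of single losses and maxima of two quantities, plus a linear function of $t$. Hence (4) is a convex finite sum. Sampling one term gives an unbiased subgradient from at most two samples.

A *flow* is a vector $\xi$ with $0\le\xi_e\le u_e$. It defines the linear minorant

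$$\hat h_\xi(z,t)=\langle\nu,z\rangle+\sum_{e=(i,j)}\xi_e(\zeta_i-\zeta_j).$$

A *$\delta$-solution* of (4) is a feasible $(w,t)$ together with a flow $\xi$ such that

$$\hat h(\ell(w),t)+g(w)\le\delta+\min_{w'\in\mathcal W,\;t'\in[-B,B]^\tau}\big\{\hat h_\xi(\ell(w'),t')+g(w')\big\}.\tag{5}$$

In other words, the duality gap is at most $\delta$. Such solutions exist by the minimax theorem.

**Sorting the Weights.** Near a tie, the order of the losses is unstable, which causes the oscillation described in [11]. We instead rank the samples by their current *weights*. Each sample is then joined to a few others at every dyadic rank distance, so that the subproblem can move weight over both short and long distances.

### 3.2 The SPIRE Algorithm

A *ramp* is a vector $\rho\in\mathbb R^n$ with $\rho_1=0$ such that, for some $c>0$ and $1\le a<b\le n$,

$$c\le\rho_{i+1}-\rho_i\le2c\quad\text{for }a\le i<b,\qquad\rho_{i+1}=\rho_i\quad\text{otherwise}.$$

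Every spectrum can be written as $\sigma=\sigma_1\mathbf 1+\rho^1+\dots+\rho^k$ with $k<n$ ramps. Then $h_\sigma(z)=\sigma_1\langle\mathbf 1,z\rangle+\sum_ph_{\rho^p}(z)$. SPIRE keeps one weight vector for each ramp.

**Algorithm 1: SPIRE**

*Input:* the ramps $\rho^1,\dots,\rho^k$, a tolerance $\delta$ and a number of rounds $N$.

1. Set $\lambda^p=\rho^p$ for every $p$.
2. For $r=0,\dots,N-1$:
   1. For each $p$, sort $\lambda^p$ and build the model $\hat h^p$ of Theorem 1 at $\lambda^p$.
   2. Compute a $\delta$-solution $(w_{r+1},t,\xi)$ of (4) for $\hat h=\sigma_1\langle\mathbf 1,z\rangle+\sum_p\hat h^p$.
   3. In every hub, scale down the flow in each stage so that its total equals the smallest of the three stage totals. Call the result $\xi'$.
   4. Replace $\lambda^p$ by the coefficient vector of $z$ in $\hat h^p_{\xi'}$.

*Output:* $w_N$.

We write $\lambda_r$ for the value of $\sigma_1\mathbf 1+\sum_p\lambda^p$ after $r$ rounds.

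## 4 Theoretical Analysis

The analysis rests on the following property of the permutahedron, which does not involve the losses. Proofs are in Appendix A. "With high probability" means with probability at least $1-n^{-C}$, for any prescribed constant $C$.

**Theorem 1.** *There is $K=O(\log^3n)$ such that, for every ramp $\rho$ and every $\lambda\in\Pi_\rho$, some pairwise model $\hat h$ satisfies*

$$\Big(1-\frac1K\Big)\langle\lambda,z\rangle+\frac1K\,h_\rho(z)\;\le\;\min_t\hat h(z,t)\;\le\;h_\rho(z)\qquad\text{for all }z\in\mathbb R^n.\tag{6}$$

*The model has $O(\log n)$ thresholds, each sample lies in $O(\log^2n)$ arcs, and all arc weights are at most $n\rho_n$. A randomized procedure builds it in $O(n\log^2n)$ operations. With high probability, one draw of its random choices works for all $\lambda\in\Pi_\rho$.*

Inequality (6) has no additive error, even at ties. This gives the following estimate for one round.

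**Lemma 1.** *Suppose Assumption 1 holds and the models in Algorithm 1 satisfy (6). Then $\lambda^p\in\Pi_{\rho^p}$ at all times, and*

$$\Phi(\lambda_{r+1})\ge\Big(1-\frac1K\Big)L(w_{r+1},\lambda_r)+\frac1KF(w_{r+1})-\delta .$$

**Theorem 2.** *Suppose Assumption 1 holds, $\sigma$ is a constant vector plus $k<n$ ramps, and $0<\epsilon\le B$. Set $\delta=\epsilon/(4K^2)$ and $N=1+\lceil K\ln(4BK/\epsilon)\rceil$. With high probability,*

$$F(w_N)-F^\star\le F(w_N)-\Phi(\lambda_N)\le\epsilon .$$

*Each pairwise problem has $O(kn\log^2n)$ arcs and $O(k\log n)$ thresholds.*

**Corollary 1.** *Suppose Assumption 1 holds, $\sigma$ has $m$ runs, and $0<\epsilon\le B$. Put $\Lambda=\log(nB/\epsilon)$. With high probability, an $\epsilon$-minimizer of (1) is obtained from $\epsilon/(8K^2)$-solutions of $O(\Lambda\log^3n)$ pairwise problems. Each has $O(m\Lambda n\log^2n)$ arcs and $O(m\Lambda\log n)$ thresholds.*

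If $g$ is $\mu$-strongly convex, the output is also within squared distance $2\epsilon/\mu$ of the minimizer.

**Remark 1.** A pairwise problem is nonsmooth, so it is harder than the weighted problem in a round of SOREL. Corollary 1 is a reduction, and does not by itself bound the number of gradient evaluations. Its use is to make finite-sum solvers applicable to spectral risks while adding only a few variables. The next section derives a running time in this way.

## 5 Linear Models

**Assumption 2.** Let $M,B\ge1$. The losses have the form

$$\ell_i(w)=\phi\big(\max\{a_i^\top w+b_i,\;a_i'^\top w+b_i'\}\big),$$

where $\phi$ is convex and nondecreasing, and all data entries have absolute value at most $M$. The regularizer is $g(w)=\sum_jg_j(w_j)$ on $\mathcal W=[-M,M]^d$, with each $g_j$ convex. On $[-M,M]$, each $g_j$ is $B$-Lipschitz and bounded by $B$ in absolute value. The same holds for $\phi$ on $[-M',M']$, where $M'=dM^2+M$.

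For least squares, take $\phi(s)=\frac12(s)_+^2$, and let the two affine functions be the residual and its negative. The logistic, hinge, Huber and quantile losses are also covered, as are ridge and lasso penalties. So is Wilcoxon rank regression. Its objective is

$$\sum_{i<j}|e_i-e_j|=n^2h_\sigma(e)-n\sum_ie_i,$$

where $e$ is the residual vector and $\sigma$ is the Gini spectrum. After division by $n^2$, the last term is absorbed into $g$.

We count real arithmetic operations, with unit cost for evaluating $\phi$ and $g_j$. The notation $\widetilde O$ hides powers of $\log(ndMB/\epsilon)$. We write $\mathrm{nnz}$ for the number of nonzero entries of the vectors $a_i,a_i'$.

A *hinge program* is a linear program of the form

$$\min_{w\in[-M,M]^d}\;\tilde c^\top w+\sum_o(\tilde a_o^\top w+\tilde b_o)_+ .\tag{7}$$

A $\delta$-solution consists of a feasible $w$ and multipliers $x_o\in[0,1]$. The objective at $w$ must be at most $\delta$ above the minimum of $\tilde c^\top w'+\sum_ox_o(\tilde a_o^\top w'+\tilde b_o)$ over the box.

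**Theorem 3.** *Suppose Assumption 2 holds, $\sigma$ has $m$ runs, and $0<\epsilon\le1$. With high probability, an $\epsilon$-minimizer of (1) can be computed from $\delta$-solutions of $\widetilde O(m^2)$ hinge programs and $\mathrm{poly}(m)\cdot\widetilde O(\mathrm{nnz}+n+d)$ further operations. Each program has $d$ variables, $\widetilde O(mn+d)$ rows and $\widetilde O(m(\mathrm{nnz}+n)+d)$ nonzero entries. Its entries and $1/\delta$ are bounded by a polynomial in $ndMB/\epsilon$.*

**Corollary 2.** *Under the hypotheses of Theorem 3, an $\epsilon$-minimizer of (1) can be computed with high probability in*

$$\mathrm{poly}(m)\cdot\widetilde O(nd+d^{2.5})$$

*operations. For the spectra of Table 1, the bound is $\widetilde O(nd+d^{2.5})$, uniformly in their parameters.*

The reduction preserves both shape and sparsity. Any other primal-dual solver for (7), including one designed for sparse data, therefore transfers to these spectral risks with polylogarithmic overhead.

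## 6 Conclusion

For spectra with few runs, spectral risk minimization with bounded convex losses reduces to polylogarithmically many pairwise finite sums. For the linear models of Assumption 2, it can be solved within the $\widetilde O(nd+d^{2.5})$ bound known for $\ell_1$ regression. The results are theoretical: the constants are large, and we report no experiments. We leave open whether Theorem 3 holds with only polylogarithmic dependence on $m$. Example 1 shows that a sparser version of the models in (6) cannot achieve this by itself.

# Appendix

## A Proofs

Intervals of indices contain only integers. For $x\in\mathbb R^n$ and $A\subseteq[n]$, write $x(A)=\sum_{i\in A}x_i$ and $A^c=[n]\setminus A$. We use Rado's theorem [7]: $\lambda\in\Pi_\rho$ if and only if $\lambda([n])=\rho([n])$ and $\lambda(A)\le h_\rho(\mathbf 1_A)$ for all $A$.

We start with a recursion that will be used twice.

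**Lemma 2.** *Let $\theta\in(0,1]$. Let $\Psi$ and $\Psi_0,\Psi_1,\ldots\le\Psi$ be functions on $\mathcal W$ that attain their minima. Suppose points $w_1,w_2,\ldots\in\mathcal W$ satisfy*

$$\min\Psi_{r+1}\ge(1-\theta)\Psi_r(w_{r+1})+\theta\Psi(w_{r+1})-\delta\qquad(r\ge0).$$

*With $\Delta_r=\min\Psi-\min\Psi_r$, we then have*

$$\Psi(w_{r+1})-\min\Psi_{r+1}\le\theta^{-1}e^{-\theta r}\Delta_0+2\delta/\theta^2 .$$

*Proof.* Let $E_r=\Psi(w_r)-\min\Psi\ge0$. The hypothesis gives $\Delta_{r+1}+\theta E_{r+1}\le(1-\theta)\Delta_r+\delta$. Hence $\Delta_r\le e^{-\theta r}\Delta_0+\delta/\theta$ and $\theta(E_{r+1}+\Delta_{r+1})\le\Delta_r+\delta$. Combining the two bounds proves the claim. ∎

### A.1 A sparse graph that counts inversions

For $A\subseteq[n']$, let $\operatorname{inv}(A)$ be the number of pairs $i<j$ with $i\in A$ and $j\notin A$. We call such a pair *cut*, and we call $j-i$ its *length*.

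**Lemma 3.** *For $n'\le n$, one can sample $O(\log^2n)$ matchings on $[n']$ such that, with high probability, every $A\subseteq[n']$ satisfies $\operatorname{inv}(A)\le72\operatorname{len}(A)$. Here $\operatorname{len}(A)$ is the total length of the cut pairs in these matchings.*

*Proof.* Pad the index set on the right to a power of two, and put the new indices in $A$. No pair containing a new index is cut, so these pairs can be deleted afterwards. We may thus assume that $n'\le2n$ is a power of two.

*Construction.* Include all pairs of length at most 7. For each power of two $s\le n'$, divide $[n']$ into consecutive blocks of size $s$. For each offset in $\{2,\dots,16\}$, join every two blocks at that offset by $D_0=O(\log n)$ independent uniformly random bijections. For a fixed scale, offset and repetition, the pairs form disjoint paths and so split into two matchings. The same holds for the short pairs of each length. This gives $O(\log^2n)$ matchings.

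*Expansion.* With high probability, the following holds for any two joined blocks $C,C'$ of size $s$, in either order.

$(\ast)$ If $Z\subseteq C'$ and $|Z|\le3s/4$, then at most $|Z|/720$ elements of $C$ have all their $D_0$ partners in $Z$.

To see this, fix $|Z|\ge1$ and let $v=\lfloor|Z|/720\rfloor+1$. A given set of $v$ elements is mapped into a given $Z$ by all the bijections with probability at most $(3/4)^{D_0v}$. There are at most $s^{|Z|+v}\le s^{721v}$ choices of the two sets. A union bound over sizes and pairs of blocks proves $(\ast)$ when $D_0$ is a large enough multiple of $\log n$.

*Counting inversions.* Fix $A$. Choose $q\in\{0,\dots,n'\}$ to minimize $|X|+|Y|$, where $X=A\cap[1,q]$ and $Y=(q,n']\setminus A$. By minimality, $X$ occupies at most half of every interval $(q',q]$, and $Y$ occupies at most half of every interval $(q,q']$. Put $r_i=q-i+1$ for $i\le q$, and $r_j=j-q$ for $j>q$.

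There are at most $\sum_Xr_i$ inversions within $[1,q]$ and at most $\sum_Yr_j$ within $(q,n']$. The remaining ones number $|X||Y|\le\frac12(|X|^2+|Y|^2)\le\sum_Xr_i+\sum_Yr_j$. Therefore

$$\operatorname{inv}(A)\le2\sum_{i\in X}r_i+2\sum_{j\in Y}r_j .$$

It suffices to show that the sampled cut pairs within $[1,q]$ have total length at least $\frac1{36}\sum_Xr_i$. Reversing the order and complementing $A$ then gives the corresponding bound for $Y$ within $(q,n']$.

*Finding cut pairs.* If $X\neq\emptyset$, then $q\notin A$ by the density bound. So each $i\in X$ with $r_i\le8$ gives the included cut pair $(i,q)$, of length $r_i-1\ge r_i/2$.

For a power of two $s$, define

$$X_s=\{i\in X:9s\le r_i<18s\},\qquad n_s=|\{i\in X:r_i>s\}|.$$

The set $X_s$ meets at most 10 blocks of size $s$. Let $C$ be one of them. The interval $(\max C,q]$ contains $p$ whole blocks, with $8\le p\le17$, and at most $(p+1)s/2$ elements of $X$. Among the blocks at offsets $2,\dots,p-1$ to the right of $C$, some block $C'$ therefore has

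$$|X\cap C'|\le\frac{(p+1)s}{2(p-2)}\le\frac{3s}4 .$$

A whole block follows $C'$ within $[1,q]$, so $|X\cap C'|\le n_s$. By $(\ast)$, all but at most $n_s/720$ elements of $X_s\cap C$ have a partner in $C'\setminus A$. Each such pair is cut and has length greater than $s$.

Since $\sum_ssn_s\le2\sum_Xr_i$, the total length found is at least

$$\frac12\sum_{i\in X,\,r_i\le8}r_i+\sum_ss\Big(|X_s|-\frac{n_s}{72}\Big)\ge\Big(\frac1{18}-\frac1{36}\Big)\sum_{i\in X}r_i=\frac1{36}\sum_{i\in X}r_i .\qquad∎$$

### A.2 Proof of Theorem 1

Scale the ramp so that its nonzero increments lie in $[1,2]$, and put $H=\rho_n$. Thus $\rho=0$ on $[1,a]$ and $\rho=H$ on $[b,n]$. Relabel the samples so that $\lambda_1\le\dots\le\lambda_n$, and define

$$f(A)=h_\rho(\mathbf 1_A)-\lambda(A),\qquad D(A)=h_\rho(\mathbf 1_A)-\rho(A).$$

We will approximate the nonnegative set function $f$ and then integrate over the level sets of $z$.

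For a given $A$, we always write $q=n-|A|$, so that $h_\rho(\mathbf 1_A)=\rho((q,n])$. Let $s_v=\sum_{i\le v}(\lambda_i-\rho_i)$, which is nonnegative by Rado's theorem. The sets $X=A\cap[1,q]$ and $Y=(q,n]\setminus A$ have equal size, and

$$f(A)=s_q+\lambda(Y)-\lambda(X)\ge s_q,\qquad D(A)=\rho(Y)-\rho(X).\tag{8}$$

Also $f(A)=\lambda(A^c)-\rho([1,q])$, so

$$f(A)\le\lambda(A^c),\qquad\text{with equality if }q\le a.\tag{9}$$

We will use a *mirror symmetry*: reverse the indices, replace $\rho$ and $\lambda$ by $H\mathbf 1-\rho$ and $H\mathbf 1-\lambda$, and replace $A$ by $A^c$. This preserves $f$, $D$ and the class of ramps. It turns the condition $q\le a$ into $q\ge b-1$.

Finally, for $a\le v\le b$ and $i\le v\le j$, the averages of $\rho$ satisfy

$$\operatorname{avg}_{[v,j]}\rho\ge\rho_v+\tfrac14(\rho_j-\rho_v),\qquad\operatorname{avg}_{[i,v]}\rho\le\rho_v-\tfrac14(\rho_v-\rho_i).\tag{10}$$

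Indeed, $\rho_{v+x}-\rho_v$ lies between $\chi(x)=\min(x,b-v)$ and $2\chi(x)$. Since $\chi$ is concave and $\chi(0)=0$, its average over $0,\dots,j-v$ is at least $\chi(j-v)/2$. This proves the first inequality, and the second is its mirror image.

**Step 1: Approximating $D$.** An *exchange* is a set function

$$Q(A)=\sum_eu_e\min\{|A\cap S_e|,\;|T_e\setminus A|\},$$

where all the sets $S_e,T_e$ are pairwise disjoint, and $0<u_e\le\rho_j-\rho_i$ for all $i\in S_e$ and $j\in T_e$. In particular, $S_e$ lies to the left of $T_e$. Terms with an empty set are dropped.

**Lemma 4.** *Every exchange satisfies $Q\le D$. On the event of Lemma 3, there are $J=O(\log^2n)$ exchanges $Q_1,\dots,Q_J$ with $D\le144\sum_pQ_p$. In all but $O(\log n)$ of their terms, both sets are singletons.*

*Proof.* For each term of $Q$, swap as many elements of $A\cap S_e$ as possible for elements of $T_e\setminus A$. The resulting set $A'$ has $|A'|=|A|$, so $\rho(A)+Q(A)\le\rho(A')\le h_\rho(\mathbf 1_A)$. This proves $Q\le D$.

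Writing $\rho=\sum_v(\rho_{v+1}-\rho_v)\mathbf 1_{(v,n]}$ gives

$$D(A)=\sum_{v=a}^{b-1}(\rho_{v+1}-\rho_v)\min\{|A\cap[1,v]|,\;|(v,n]\setminus A|\}.\tag{11}$$

The minimum is subadditive in each argument, so the $v$-th minimum is at most

$$\min\{|A\cap(a,v]|,|(v,b)\setminus A|\}+\min\{|A\cap[1,a]|,|(v,n]\setminus A|\}+\min\{|A\cap[1,v]|,|[b,n]\setminus A|\}.$$

The first terms sum to the number of inversions of $A$ within $(a,b)$. To see this, apply (11) with unit increments on $(a,b)$. Both quantities equal the increase in the sum of positions when the elements of $A\cap(a,b)$ are moved to the right end of that interval.

Apply Lemma 3 on $(a,b)$. Each matching, with weights $j-i\le\rho_j-\rho_i$, is an exchange.

For each power of two $s\le b-a$, add the two one-term exchanges

$$s\min\{|A\cap[1,a]|,\;|[a+s,n]\setminus A|\},\qquad s\min\{|A\cap[1,b-s]|,\;|[b,n]\setminus A|\}.$$

The first bounds the sum of the second terms over $a+s\le v+1<a+2s$. The second bounds the sum of the third terms over $b-2s<v\le b-s$. Since the increments are at most 2, the lemma follows. ∎

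**Step 2: Comparing $D$ with $f$.** The function $D$ does not depend on the values of $\lambda$. It is nevertheless controlled by $f$ when $q$ lies on the slope of the ramp.

**Lemma 5.** *If $a\le q<b$, then $D(A)\le\Gamma f(A)$, where $\Gamma=12+8\ln n$.*

*Proof.* Let $i\le q<j$. Since $\lambda$ is sorted and every $s_v\ge0$,

$$\lambda_i\le\operatorname{avg}_{[i,q]}\lambda\le\operatorname{avg}_{[i,q]}\rho+\frac{s_q}{q-i+1},\qquad\lambda_j\ge\operatorname{avg}_{[q+1,j]}\lambda\ge\operatorname{avg}_{[q+1,j]}\rho-\frac{s_q}{j-q}.$$

Using (10) at $v=q$ and at $v=q+1$, we obtain

$$\lambda_j-\lambda_i\ge\tfrac14(\rho_j-\rho_i)-s_q\Big(\frac1{q-i+1}+\frac1{j-q}\Big).$$

Sum this along any bijection from $X$ to $Y$. By (8), $f(A)\ge\frac14D(A)-2(1+\ln n)s_q$ and $s_q\le f(A)$. Rearranging proves the claim. ∎

**Step 3: The two ends.** Samples with very small weight cannot supply the exchanges, and samples with weight close to $H$ cannot absorb them. We treat these samples separately.

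Let $l$ be the largest index with $\lambda_l<\rho_l/8$, and put $I_-=[1,l]$. Define

$$E_-(A)=\min\{\rho_l|A\cap I_-|,\;\rho(I_-)\},\qquad G_-(A)=\min\{E_-(A),\;\lambda(A^c)\}.$$

If there is no such index, set $I_-=\emptyset$ and $E_-=G_-=0$.

Define the mirror objects in the same way. Thus $I_+=[l',n]$, where $l'$ is the smallest index with $H-\lambda_{l'}<(H-\rho_{l'})/8$, and

$$E_+(A)=\min\{(H-\rho_{l'})|I_+\setminus A|,\;(H\mathbf 1-\rho)(I_+)\},\qquad G_+(A)=\min\{E_+(A),\;(H\mathbf 1-\lambda)(A)\}.$$

The sets $I_-$ and $I_+$ are disjoint, because $\lambda<H/8$ on $I_-$ and $\lambda>7H/8$ on $I_+$.

Define $\rho'$ as follows. On $I_-$, it is the multiple of $\lambda$ with total $\rho(I_-)$. On $I_+$, the vector $H\mathbf 1-\rho'$ is the multiple of $H\mathbf 1-\lambda$ with total $(H\mathbf 1-\rho)(I_+)$. Elsewhere, $\rho'=\rho$.

For an exchange $Q$, obtain $Q'$ by replacing each $T_e$ with $T_e\setminus I_-$ and each $S_e$ with $S_e\setminus I_+$.

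**Lemma 6.** *The following hold.*

1. *$G_-\le24f$ and $G_+\le24f$.*
2. *$\rho'\in\Pi_\rho$. Also $\rho'\le8\lambda$ and $H\mathbf 1-\rho'\le8(H\mathbf 1-\lambda)$, coordinatewise.*
3. *$(\rho-\rho')(A)\le E_-(A)+E_+(A)$ for all $A$.*
4. *For every exchange $Q$, we have $Q\le Q'+E_-+E_+$ and $Q'\le\Gamma f$.*

*Proof.* By the mirror symmetry it suffices to treat the lower end. If $I_-\ne\emptyset$, then $l>a$, and (10) shows that $\rho$ has average at least $\rho_l/4$ on $[a,l]$. By monotonicity, the same is true on every final segment of $[a,l]$.

(1) Assume $I_-\neq\emptyset$. If $q\le a$, then $G_-(A)\le\lambda(A^c)=f(A)$ by (9).

Suppose $q>a$ and $\rho_q\ge\rho_l/2$. The function $x\mapsto\sum_i(x_i-\rho_q)_+$ is convex and symmetric, so its value at $\rho$ is at least its value at $\lambda$. Hence

$$f(A)=\sum_{i\in A}(\rho_q-\lambda_i)+\sum_{i=1}^n(\rho_i-\rho_q)_+\ge\sum_{i\in A}(\rho_q-\lambda_i)_+\ge\tfrac38\rho_l|A\cap I_-|.$$

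Suppose finally that $q>a$ and $\rho_q<\rho_l/2$. Then $q<\min(l,b)$, and $2(l-q)\ge\rho_l-\rho_q>\rho_q\ge q-a$. So $l-a<3(l-q)$, and (8) gives

$$f(A)\ge s_q=s_l+\sum_{q<i\le l}(\rho_i-\lambda_i)\ge\frac{(l-q)\rho_l}8\ge\frac{(l-a)\rho_l}{24}\ge\frac{\rho(I_-)}{24}.$$

(2) If $I_-\neq\emptyset$, then $\lambda(I_-)\ge\rho(I_-)>0$, so $0\le\rho'_i\le\lambda_i<\rho_l/8$ on $I_-$. For $v\le l-a$, any $v$ of these entries sum to at most $v\rho_l/8$, while the top $v$ entries of $\rho$ on $I_-$ sum to at least $v\rho_l/4$. For larger $v$, the top $v$ entries already sum to $\rho(I_-)$.

By Rado's theorem, $\rho'$ on $I_-$ is a convex combination of permutations of $\rho$ on $I_-$. The same holds on $I_+$, so $\rho'\in\Pi_\rho$.

We have seen that $\rho'\le\lambda$ on $I_-$. Outside $I_-\cup I_+$, the maximality of $l$ gives $\rho'=\rho\le8\lambda$. On $I_+$, we have $\rho'\le H\le\frac87\lambda$.

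(3) The contribution of $I_-$ to $(\rho-\rho')(A)$ is at most $\rho(A\cap I_-)\le E_-(A)$. The contribution of $I_+$ equals $(\rho'-\rho)(I_+\setminus A)$, which is at most $(H\mathbf 1-\rho)(I_+\setminus A)\le E_+(A)$.

(4) Suppose $T_e$ meets $I_-$. Then $S_e\subseteq I_-$, so $S_e$ is unchanged, and the term decreases by at most $u_e\min\{|A\cap S_e|,|T_e\cap I_-|\}$. For $j\in T_e\cap I_-$ we have $u_e\le\rho_j\le\rho_l$. By disjointness, these decreases sum to at most $E_-(A)$. Likewise, the terms whose $S_e$ meets $I_+$ decrease by at most $E_+(A)$ in total.

If $a\le q<b$, then $Q'(A)\le Q(A)\le D(A)\le\Gamma f(A)$ by Lemmas 4 and 5. If $q<a$, then

$$Q'(A)\le\rho(A^c\setminus I_-)\le8\lambda(A^c)=8f(A).$$

The case $q\ge b$ is the mirror image, and $\Gamma\ge8$. ∎

**Step 4: Combining the pieces.** Put

$$J'=144J+1,\qquad P=144\sum_{p=1}^JQ_p'+J'(G_-+G_+).$$

Take any $K\ge1+144J\Gamma+48J'$. A single value $K=O(\log^3n)$ works for all ramps. We claim that

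$$f(A)\le(\rho'-\lambda)(A)+P(A)\le Kf(A)\qquad\text{for all }A.\tag{12}$$

The upper bound follows from Lemma 6, since $\rho'\in\Pi_\rho$ implies $(\rho'-\lambda)(A)\le f(A)$.

For the lower bound, Lemmas 4 and 6 give

$$f(A)=(\rho-\lambda)(A)+D(A)\le(\rho'-\lambda)(A)+144\sum_pQ_p'(A)+J'\big(E_-(A)+E_+(A)\big).$$

This is the claim if $G_\pm(A)=E_\pm(A)$ for both signs. Otherwise, by symmetry, we may assume $G_-(A)=\lambda(A^c)$. Since $(\rho'-\lambda)(A)=(\lambda-\rho')(A^c)\ge-7\lambda(A^c)$, the middle expression in (12) is at least $(J'-7)\lambda(A^c)$. By (9), this is at least $f(A)$.

**Step 5: From sets to vectors.** We pass to Lovász extensions [6]. Let $A_x=\{i:z_i>x\}$. Summation by parts gives

$$\int_{\mathbb R}f(A_x)\,dx=h_\rho(z)-\langle\lambda,z\rangle,\qquad\int_{\mathbb R}(\rho'-\lambda)(A_x)\,dx=\langle\rho'-\lambda,z\rangle .$$

An exchange term with singletons $\{i\},\{j\}$ and weight $u$ integrates to the arc $u(z_i-z_j)_+$.

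Each of the other $O(\log n)$ terms of $P$, including $G_\pm$, has the form $\min\{\alpha(A),\gamma,\beta(A^c)\}$. For an exchange term, take $\alpha=u\mathbf 1_S$, $\beta=u\mathbf 1_T$ and $\gamma=un$. The integral of such a term is the minimum of the hub (3) over $t_1,t_2$. Indeed, (3) equals

$$\int_{\mathbb R}\Big(\alpha(A_x)\mathbf 1[x\ge t_1]+\gamma\,\mathbf 1[t_2\le x<t_1]+\beta(A_x^c)\mathbf 1[x<t_2]\Big)dx .$$

The three ranges cover $\mathbb R$, which gives one inequality. As $x$ grows, $\beta(A_x^c)$ increases from zero and $\alpha(A_x)$ decreases to zero. So the smallest of the three quantities is first $\beta(A_x^c)$, then possibly $\gamma$, and finally $\alpha(A_x)$. Placing $t_2\le t_1$ at the transitions gives equality.

Let $\hat P(z,t)$ be the resulting sum of arcs and hubs, and define

$$\hat h(z,t)=\langle\lambda,z\rangle+\frac1K\Big(\langle\rho'-\lambda,z\rangle+\hat P(z,t)\Big).$$

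Integrating (12) proves (6).

It remains to check condition 1 for a pairwise model. Sample $j$ is a donor with weight at most $\rho_j\mathbf 1[j\notin I_-]\le8\lambda_j$ in each $Q_p'$. Its weight as a donor is at most $\lambda_j$ in $G_-$, and at most $H\mathbf 1[j\in I_+]\le2\lambda_j$ in $G_+$. Its total in $\hat P$ is therefore at most

$$(144\cdot8J+3J')\lambda_j\le(K-1)\lambda_j\le(K-1)\lambda_j+\rho_j'=K\nu_j .$$

The bounds on degrees, thresholds, weights and construction cost follow directly from the construction. The only random event is that of Lemma 3, which concerns ranks and does not depend on $\lambda$. ∎

### A.3 Proofs of Lemma 1, Theorem 2 and Corollary 1

*Proof of Lemma 1.* After step 2.3, the three stages of each hub carry equal total flow. So $\hat h^p_{\xi'}$ does not depend on $t$, and the new vector $\lambda^p$ satisfies

$$\langle\lambda^p,z\rangle\le\min_t\hat h^p(z,t)\le h_{\rho^p}(z)\qquad\text{for all }z .$$

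Since $h_{\rho^p}$ is the support function of $\Pi_{\rho^p}$, this means $\lambda^p\in\Pi_{\rho^p}$.

In each hub, the discarded flow $\xi-\xi'$ vanishes on some stage. According as this is the first, second or third stage, set $(t_1',t_2')$ equal to $(-B,-B)$, $(B,-B)$ or $(B,B)$. For $z\in[-B,B]^n$, every discarded term $(\xi_e-\xi_e')(\zeta_i-\zeta_j)$ is then nonpositive. Hence $\hat h_\xi(z,t')\le\langle\lambda_{r+1},z\rangle$, and (5) gives

$$\hat h(\ell(w_{r+1}),t)+g(w_{r+1})\le\Phi(\lambda_{r+1})+\delta .$$

Summing the lower bound in (6) over the ramps shows that the left side is at least $(1-\frac1K)L(w_{r+1},\lambda_r)+\frac1KF(w_{r+1})$. ∎

*Proof of Theorem 2.* By a union bound over the ramps, all models satisfy (6) with high probability. By Lemma 1, we may apply Lemma 2 with $\Psi=F$, $\Psi_r=L(\cdot,\lambda_r)$ and $\theta=1/K$. Since $F-L(\cdot,\lambda_0)\le2B$ on $\mathcal W$, we have $\Delta_0\le2B$. Therefore

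$$F(w_N)-\Phi(\lambda_N)\le2BKe^{-(N-1)/K}+2K^2\delta\le\epsilon .\qquad∎$$

*Proof of Corollary 1.* Set every increment smaller than $\epsilon/(8Bn^2)$ to zero. This removes total mass at most $\epsilon/(8B)$ from $\sigma$, which we add back uniformly. The objective changes by at most $\epsilon/4$ at every point of $\mathcal W$.

The remaining increments fall into $O(\Lambda)$ dyadic ranges. Within a monotone run, those in one range occupy consecutive indices and so define a ramp. The new spectrum is thus a constant plus $k=O(m\Lambda)$ ramps, with $k<n$. Apply Theorem 2 to it with accuracy $\epsilon/2$. ∎

### A.4 Proofs of Theorem 3 and Corollary 2

We first remove the thresholds. A *fixed-threshold $\delta$-solution* at $t$ is a pair $(w,\xi)$ satisfying (5) with $t'$ fixed to $t$. The next lemma is an instance of the accuracy certificates of [8].

**Lemma 7.** *Consider a pairwise problem from Algorithm 1 with $\tau\ge2$ thresholds, and let $\delta\le B$. A $3\delta$-solution can be computed from $O(\tau^2\log(nB/\delta))$ fixed-threshold $\delta$-solutions. Apart from evaluating and averaging these solutions, the work is polynomial in $\tau$ and $\log(nB/\delta)$.*

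*Proof.* Let $(w_s,\xi_s)$ be the solution returned at $t_s$, with objective value $v_s$. The function $t\mapsto\min_w\{\hat h_{\xi_s}(\ell(w),t)+g(w)\}$ is affine. Its slope $p_s$ is the coefficient vector of $t$ in $\hat h_{\xi_s}$, and $\|p_s\|_1\le\mathrm{poly}(n)$. This function is bounded below by the known function

$$V_s(t)=v_s-\delta+\langle p_s,t-t_s\rangle .$$

Run the ellipsoid method [10] from the ball circumscribing $\mathcal T=[-B,B]^\tau$. At a center $t_s\in\mathcal T$, use the cut $\langle p_s,t-t_s\rangle\le0$. At a center outside $\mathcal T$, cut along a violated facet. If some $p_s=0$, then $(w_s,t_s,\xi_s)$ is already a $\delta$-solution.

Otherwise, choose $\eta=\delta/(B\,\mathrm{poly}(n))$ so that $2B\eta\|p_s\|_1\le\delta$ for all $s$. After $O(\tau^2\log(\tau/\eta))$ steps, the ellipsoid has volume less than $\eta^\tau\operatorname{vol}(\mathcal T)$.

Let $\bar t$ minimize $\max_sV_s$ on $\mathcal T$. By the volume bound, some point $y\in\bar t+\eta(\mathcal T-\bar t)\subseteq\mathcal T$ was removed by a cut with $\langle p_s,y-t_s\rangle>0$. For this $s$,

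$$V_s(\bar t)\ge V_s(y)-\delta\ge v_s-2\delta .$$

By the minimax theorem, some probability vector $\pi$ satisfies $\min_{\mathcal T}\sum_s\pi_sV_s\ge\min_sv_s-2\delta$. We find such a vector, with a further error of $\delta$, from a linear program whose size is polynomial in the number of steps. The best pair $(w_s,t_s)$ and the flow $\sum_s\pi_s\xi_s$ then form a $3\delta$-solution. ∎

**Lemma 8.** *Under Assumption 2, let $\delta\le1$ with $1/\delta$ polynomially bounded in $ndMB/\epsilon$. A fixed-threshold $\delta$-solution of a pairwise problem from Algorithm 1 can be computed by solving $\widetilde O(1)$ hinge programs to inverse polynomial accuracy. Each term of the pairwise problem contributes $\widetilde O(1)$ rows, which are linear combinations of the at most four affine functions in that term.*

*Proof.* With $t$ fixed, the objective is a constant plus

$$\Psi(w)=\sum_eu_ef_e(y^e(w)),\qquad f_e(y)=\psi_e(\max_vy_v),\qquad u_e\ge0,$$

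where $y^e(w)$ lists at most four affine functions of $w$. There are two kinds of terms.

- For a loss term, $\psi_e$ is $\phi$ or the maximum of $\phi$ and a constant. This uses the monotonicity of $\phi$. We set $I=[-M',M']$ and call the slopes in $[0,B]$ *allowed*.
- For a regularizer term, $\psi_e=g_j$ and $y^e=w_j$. We set $I=[-M,M]$ and allow the slopes in $[-B,B]$.

For each term we maintain an affine function $l_e(y)=\langle\pi,y\rangle+\beta$ that is at most $f_e(y)$ whenever all $y_v\in I$. We require $\alpha=\sum_v\pi_v$ to be allowed, and $\pi\ge0$ for loss terms. These requirements are preserved by convex combinations. Initially $l_e=-B$.

*Candidate minorants.* Fix a small $\eta>0$, put $\eta_0=\eta/(4M')$, and drop the subscript $e$. Consider the allowed slopes among $\alpha$ and $\alpha\pm2^p\eta_0$, for $p=0,1,\dots$. For each such slope $\gamma$, use ternary search to compute a line $T_\gamma\le\psi$ on $I$ of slope $\gamma$ that is within $\eta/2$ of the highest such line.

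Let $\mathcal C$ consist of the functions $y\mapsto T_\gamma(y_v)$, over all these $\gamma$ and all $v$. They satisfy the requirements above, and $|\mathcal C|\le S$ for some $S=O(\log(BM'/\eta))$. We claim that

$$\max_{l'\in\mathcal C}l'(y)\ge\tfrac12\big(f(y)+l(y)\big)-\eta .\tag{13}$$

Let $x=\max_vy_v$ and $T(s)=\alpha s+\beta$. Evaluating $l$ at constant vectors shows that $T\le\psi$ on $I$, and we also have $l(y)\le T(x)$. Let $T^x$ be a supporting line of $\psi$ on $I$ at $x$, with allowed slope $\gamma_x$.

If $|\gamma_x-\alpha|<\eta_0$, then $T_\alpha(x)\ge\psi(x)-2M'\eta_0-\eta/2=f(y)-\eta$. This gives (13).

Otherwise, one of our slopes equals $\gamma=(1-\vartheta)\alpha+\vartheta\gamma_x$ with $\vartheta\in[\frac12,1]$. The line $(1-\vartheta)T+\vartheta T^x$ is a minorant of $\psi$ with slope $\gamma$. Hence $T_\gamma(x)\ge\frac12(T(x)+\psi(x))-\eta/2$, which again gives (13).

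*Refinement.* Let $U=\sum_eu_e\le\mathrm{poly}(nd)$ and $\Psi_r=\sum_eu_el_e$, viewing each $l_e$ as a function of $w$. Consider the hinge program with objective

$$\Psi_r+\frac1S\sum_eu_e\sum_{l'\in\mathcal C_e}(l'-l_e)_+ .$$

By (13), this objective is at least $(1-\theta)\Psi_r+\theta\Psi-\eta U$, where $\theta=1/(2S)$. Take an $\eta$-solution $(w_{r+1},x)$, and replace each $l_e$ by

$$l_e+\frac1S\sum_{l'\in\mathcal C_e}x_{e,l'}(l'-l_e).$$

This is a convex combination of $l_e$ and members of $\mathcal C_e$. By the definition of an $\eta$-solution, the hypothesis of Lemma 2 holds with error $\eta(1+U)$.

The initial gap is at most $2BU$. Since $S$ grows only logarithmically in $1/\eta$, an inverse polynomial $\eta$ and $\widetilde O(1)$ iterations give

$$\Psi(w_r)-\min\Psi_r\le\delta/2,\qquad\eta U\le\delta/2 .$$

All coefficients remain polynomially bounded, because each $l_e$ is a convex combination of $-B$ and candidate minorants.

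*Recovering the flow.* For an arc $e=(i,j)$, the final $l_e$ is a minorant of $\max(\zeta_i,\zeta_j)$, regarded as a function of $y$. By the minimax theorem, there is $p\in[0,1]$ with $l_e\le p\zeta_i+(1-p)\zeta_j$ whenever all $y_v\in I$. Finding $p$ up to an error of $\eta$ in this inequality is a convex-concave problem in at most five real variables. Nested ternary search solves it in $\widetilde O(1)$ operations. Set $\xi_e=pu_e$.

For an arc between two thresholds, set $\xi_e=u_e$ if $\zeta_i>\zeta_j$, and $\xi_e=0$ otherwise. The resulting duality gap is at most $\delta/2+\eta U\le\delta$. ∎

*Proof of Theorem 3.* Assumption 2 implies Assumption 1. Corollary 1 gives $\widetilde O(1)$ pairwise problems, each with $\tau=\widetilde O(m)$ thresholds and with every sample in $\widetilde O(m)$ arcs. By Lemma 7, each needs $\widetilde O(m^2)$ fixed-threshold solutions, or just one if there are no thresholds. By Lemma 8, each of these needs $\widetilde O(1)$ hinge programs.

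The data of any one sample appear in $\widetilde O(m)$ rows of a program, and the regularizer contributes $\widetilde O(d)$ rows that each involve one variable. This gives the stated sizes. Building the programs and updating the minorants costs $\widetilde O(1)$ operations per potentially nonzero entry. ∎

*Proof of Corollary 2.* We use two results of [5], for a matrix $\mathsf A\in\mathbb R^{n_0\times d}$. Both algorithms succeed with high probability and run in time $\widetilde O((n_0d+d^{2.5})\log(W/\delta))$.

- **[5, Theorem 1.1].** For a feasible program $\min\{\mathsf c^\top x:\mathsf A^\top x=\mathsf b,\ \mathsf l\le x\le\mathsf u\}$, one can find $x$ with $\mathsf l\le x\le\mathsf u$, $\|\mathsf A^\top x-\mathsf b\|_\infty\le\delta$, and cost at most $\delta$ above the optimum. Here $W$ bounds all entries and the ratio $\max_i(\mathsf u_i-\mathsf l_i)/\min_i(\mathsf u_i-\mathsf l_i)$.
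- **[5, Theorem 1.2].** One can minimize $\|\mathsf Az+\mathsf c\|_1$ over $z\in\mathbb R^d$ to additive error $\delta$. Here $W$ bounds all entries.

Let $\tilde A$ have rows $\tilde a_o^\top$, and let $Z$ be a sufficiently large polynomial in $ndMB/\epsilon$. The dual of (7) maximizes $\tilde b^\top x-M\|\tilde c+\tilde A^\top x\|_1$ over $0\le x\le\mathbf 1$. Introduce $v^\pm\in[0,Z]^d$, impose $\tilde A^\top x+v^+-v^-=-\tilde c$, and minimize $-\tilde b^\top x+M\langle\mathbf 1,v^++v^-\rangle$. The first result returns an $x$ whose dual value is within $(1+Md)\delta$ of the optimum.

For the primal, write $(s)_+=\frac12(s+|s|)$. On the box, the resulting linear part $c'^\top w$ equals $|c'^\top w+Z|-Z$. Add the penalty $Z\sum_j(|w_j-M|+|w_j+M|)$, which is constant on the box. Up to a constant, this is an unconstrained $\ell_1$ regression, and for large $Z$ clipping a point to the box does not increase its objective. The second result therefore gives a feasible $w$ within $\delta$ of the optimum.

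After rescaling $\delta$, these two outputs form the solution of (7) required by Theorem 3. Its duality gap can be checked, so a failed call can be repeated. Substituting $n_0=\widetilde O(mn+d)$ proves the corollary. ∎

## B Examples

The first example shows that the restriction on the spectrum cannot be removed from the approximation (6).

**Example 1.** *Let $\sigma$ take $k+1$ distinct values, each on $s$ indices. If a pairwise model satisfies (6) for $h_\sigma$ at $\lambda=\sigma$, for any finite $K\ge1$, then it has at least $k/2$ thresholds or at least $s^2$ arcs.*

*Proof.* We have $\langle\sigma,z\rangle\le\hat h(z,t)$ everywhere, so $(\sigma,0)$ is a subgradient of $\hat h$ at the origin. Hence $\hat h_\xi(z,t)=\langle\sigma,z\rangle$ for some flow $\xi$, and

$$\hat h(z,t)-\langle\sigma,z\rangle=\sum_{e=(i,j)}\Big((u_e-\xi_e)(\zeta_i-\zeta_j)_++\xi_e(\zeta_j-\zeta_i)_+\Big).$$

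Draw an edge $i\to j$ whenever $(\zeta_i-\zeta_j)_+$ has a positive coefficient in this sum. At $z=\mathbf 1_A$, the minimum over $t$ vanishes exactly when no path leads from $A$ to a sample outside $A$. By (6), it also vanishes exactly when $h_\sigma(\mathbf 1_A)=\sigma(A)$. It follows that a sample $j\ne i$ is reachable from a sample $i$ if and only if $\sigma_j>\sigma_i$.

Call the sets on which $\sigma$ is constant *levels*. A simple path between consecutive levels passes through no other sample. Suppose one threshold lies on a path from level $p$ to level $p+1$, and also on a path from level $p'\ge p+2$ to level $p'+1$. Joining the two paths would lead from level $p'$ to the lower level $p+1$, which is impossible.

So each threshold serves at most two pairs of consecutive levels. With fewer than $k/2$ thresholds, some pair of consecutive levels is joined by all $s^2$ direct arcs. ∎

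For $k\approx n^{1/3}$, such a model needs $\Omega(n^{1/3})$ thresholds or $\Omega(n^{4/3})$ arcs.

The second example shows that any general improvement of Corollary 2 would also apply to $\ell_1$ regression.

**Example 2.** *For every strictly increasing $\sigma$, an $\ell_1$ regression on a box with $n_0\le n/2$ rows is an instance of (1) with affine losses, the same variables and twice as many nonzero matrix entries.*

*Proof.* Let $e_1(w),\dots,e_{n_0}(w)$ be the residuals, and choose $Z>2\max_{j,w}|e_j(w)|/c_{2j-1}$. Set

$$\ell_{2j-1}=Zj+\frac{e_j}{c_{2j-1}},\qquad\ell_{2j}=Zj-\frac{e_j}{c_{2j-1}},$$

and let all remaining losses equal $Z(n_0+1)$. On the box, the $j$-th pair always occupies ranks $2j-1$ and $2j$. Its contribution to the risk is $(\sigma_{2j-1}+\sigma_{2j})Zj+|e_j|$. Thus $R_\sigma$ equals $\sum_j|e_j|$ plus a constant. ∎
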